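\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Hardness Proof for the Discrete Sell or Hold Problem
with Three Asset Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du \cite{D14} proved that the discrete sell or hold problem (DSHP)
is NP-hard when only three asset values occur and the number of
scenarios is part of the input. We give a short proof by a direct
reduction from Vertex Cover: the assets are the vertices, the
scenarios are the edges, and all assets but one must be sold. The
proof needs no special class of graphs, no auxiliary assets and no
exchange argument. A rescaling shows that the three values can be
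any three distinct rationals fixed in advance.
\end{abstract}

\section{Introduction}
A manager who must sell a given number of assets by a deadline can
accept today's prices for some of them and wait with the others. In
{\it the discrete sell or hold problem (DSHP)}, the future prices
are given by a finite list of scenarios, and the aim is to maximize
the expected revenue. He, Ahmed and Nemhauser \cite{H12} introduced
the problem. They proved that it is NP-hard, and that it is solvable
in polynomial time for a constant number of scenarios. Zhou {\it et
al.} \cite{Z27} recently gave a polynomial-time approximation scheme
for nonnegative prices.

Du \cite{D14} asked how many different prices are needed for
hardness. He showed that two values give an easy problem, and his
main theorem is that three values give an NP-hard one. His reduction
starts from Dominating Set in $4$-regular planar graphs and tunes
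the ratio of the two price movements to a narrow interval. An
exchange argument shows that the assets held back in an optimal
solution form a dominating set, and a second revenue computation
shows that this set is minimum.

The work closest to ours concerns the minimization form of DSHP,
known as {\it two-stage selection}. Kasperski and Zieli\'nski
\cite[Theorem 6]{KZ17} reduced Set Cover to its worst-case version.
Goerigk, Kasperski and Zieli\'nski \cite[Theorem 7]{GKZ20} observed
that the same instances work for expected cost. In that reduction,
the items chosen early must form a cover, or else some scenario
forces a very expensive choice. Besides one item for each set, it
uses a block of auxiliary items, whose costs are adjusted in each
scenario to equalize the number of free items. It needs only three
costs, so a change of sign turns it into another proof of Du's
theorem.\footnote{The details of the construction in \cite{KZ17} are
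given here from memory. None of our proofs depends on them.}

We take the idea of enforcing a cover by a large penalty from
\cite{KZ17}. Using edges as scenarios is also a known device; see,
for example, \cite{KNS26}. Our simplification is that the auxiliary
items, and the counting that goes with them, can be dropped. If all
assets but one must be sold, then at least one of any two assets is
sold, and this is already the constraint of Vertex Cover. The price
table is then just the incidence matrix of an arbitrary graph with
its two symbols renamed, and the analysis uses a single identity.

Section \ref{sec:f} states the problem. Section \ref{sec:c} recalls
the easy case of two values, proves the theorem for three values,
and extends it to every fixed triple. Section \ref{sec:final}
concludes.

\section{The Problem Formulation}\label{sec:f}
There are $n$ assets and $m$ scenarios, and scenario $j$ has
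probability $p_j$. Asset $i$ has value $c_i$ at the first stage and
value $f_{ij}$ at the second stage under scenario $j$. Exactly $k$
assets must be sold over the two stages, where $0\le k\le n$. As in
\cite{D14}, DSHP is the program
\[
\begin{array}{rll}
\max & \displaystyle\sum_{i} c_ix_i+\sum_{j}p_j\sum_{i}f_{ij}y_{ij}\\[3ex]
\mbox{s.t.} & \displaystyle\sum_{i}(x_i+y_{ij})=k & \mbox{for all } j,\\[3ex]
& x_i+y_{ij}\le 1,\quad x_i\in\{0,1\},\quad y_{ij}\ge 0
& \mbox{for all } i,j.
\end{array}
\]
We call the objective the {\it revenue}, and write $X=\{i:x_i=1\}$
for the set sold at the first stage. Replacing every value $v$ by
$\alpha v+\beta$, with $\alpha>0$, changes each revenue $R$ into
$\alpha R+\beta k$. Such a change of scale therefore gives an
equivalent instance.

\section{DSHP with Few Asset Values}\label{sec:c}
\subsection{The Case of Two Values}
The following proposition and its algorithm are due to Du
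\cite{D14}. We include them to show where hardness begins; they are
not used later.

\begin{proposition}
If all $c_i$ and $f_{ij}$ lie in $\{v_{\min},v_{\max}\}$, then DSHP
can be solved in $O(nm)$ time.
\end{proposition}
\begin{proof}
Let $C=\{i:c_i=v_{\max}\}$ and $C_j=\{i:f_{ij}=v_{\max}\}$. Under
scenario $j$, no solution sells more than $\min\{k,|C\cup C_j|\}$
assets at the value $v_{\max}$. We meet this bound in every scenario
by first selling $\min\{k,|C|\}$ assets of $C$, and then completing
the sale with the most valuable remaining assets.
\end{proof}

\subsection{The Case of Three Values}
\begin{definition}
A vertex cover of a graph is a set of vertices that contains at
least one end of every edge.
\end{definition}
Given a graph $G=(V,E)$ and an integer $t$, it is NP-complete to
decide whether $G$ has a vertex cover of size at most $t$
\cite{K72}. This is the only outside result we use. Put $n=|V|$ and
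$m=|E|$. We may assume $m\ge1$ and $0\le t<n$, since the other cases
are trivial.

Take one asset for each vertex, and one scenario of probability
$1/m$ for each edge. With $H=nm$, set
\[
k=n-1,\qquad c_i=H-1,\qquad
f_{ie}=\begin{cases}0&\mbox{if $i$ is an end of $e$,}\\
H&\mbox{otherwise.}\end{cases}
\]
For example, the path on the vertices $1,2,3,4$ gives the table
\[
\begin{array}{c|c|ccc}
i&c_i&\{1,2\}&\{2,3\}&\{3,4\}\\
\hline
1&11&0&12&12\\
2&11&0&0&12\\
3&11&12&0&0\\
4&11&12&12&0
\end{array}
\]

\begin{theorem}[Du \cite{D14}]\label{thm:main}
With the number of scenarios part of the input, DSHP is NP-hard even
on instances in which only three different values occur.
\end{theorem}
\begin{proof}
The instance above is built in polynomial time and has only the
values $0$, $H-1$ and $H$. Compare a feasible solution with making
all $k$ sales at the value $H$. Each first-stage sale loses $1$.
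Selling an end of $e$ at the second stage under scenario $e$ loses
$H$ with probability $1/m$, which is $n$ in expectation. Other sales
lose nothing. Hence the revenue is $kH-L$, where
\begin{equation}\label{eq:loss}
L=|X|+n\sum_{e=\{u,v\}\in E}(y_{ue}+y_{ve}).
\end{equation}
We show that $G$ has a vertex cover of size at most $t$ if and only
if some feasible solution has $L\le t$.

Given such a cover $X$, sell it at the first stage. Some asset
remains, because $t<n$. Under scenario $e$, keep a cheapest
remaining asset and sell all the others. At most one end of $e$ lies
outside $X$, and if there is one, it is the asset we keep. So the
sum in (\ref{eq:loss}) vanishes and $L=|X|\le t$.

Conversely, suppose $L\le t$. Then $|X|\le t$. If $X$ missed an edge
$e=\{u,v\}$, we would have $y_{ue}+y_{ve}\ge1$, since $n-1$ assets
must be sold and there are only $n-2$ others. This would give
$L\ge n>t$. Thus $X$ is a vertex cover.
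\end{proof}

All values are integers between $0$ and $nm$, and all probabilities
are $1/m$, so the hardness is strong. As in \cite{D14}, the
instances have $k=n-1$, equally likely scenarios, and one common
first-stage value that moves to one higher or one lower value. Du's
instances also have $m=n$. We can arrange this by adding isolated
vertices to $G$ or repeating edges, since the proof allows both.

\subsection{The Case of Three Prescribed Values}
In Theorem \ref{thm:main}, as in \cite{D14}, the three values depend
on the size of the graph. We can remove this dependence by adding
scenarios in which every asset is worthless. A scenario of this kind
is used for a different purpose in \cite[Theorem 2]{GKZ20}.

\begin{corollary}
Fix rationals $V_S<V_M<V_L$. With the number of scenarios part of
the input, DSHP is NP-hard even if every $c_i$ is $V_M$, every
$f_{ij}$ is $V_S$ or $V_L$, the scenarios are equally likely, and
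$k=n-1$.
\end{corollary}
\begin{proof}
By a change of scale, we may assume that the values are fixed
integers $0<a<b$. Add isolated vertices to $G$ until $n\ge b$, and
build the instance of Theorem \ref{thm:main}. Replace its values
$0,H-1,H$ by $0,a,b$. Take $an$ copies of each edge scenario, which
makes $aH$ scenarios. Then add scenarios with all values zero until
there are $b(H-1)$ in total; this is possible because
$(b-a)H\ge b$. Make all scenarios equally likely. The new instance
has polynomial size.

In both instances, the feasible first-stage sets are those with
$|X|\le k$. For such a set, let $h_e$ be the largest number of
high-valued assets that can be sold at the second stage under
scenario $e$. The best revenue for $X$ in the new instance is
\[
a|X|+\frac{an}{b(H-1)}\sum_{e\in E}b\,h_e
=\frac{a}{H-1}\Big((H-1)|X|+\frac1m\sum_{e\in E}H h_e\Big).
\]
The expression in parentheses is the best revenue for $X$ in the old
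instance. So the two optimal revenues differ by the known factor
$a/(H-1)$.
\end{proof}

\section{Conclusion}\label{sec:final}
When all assets but one must be sold, DSHP with three values
expresses Vertex Cover directly: the cover is the set sold at the
first stage. Measuring each sale against the highest value keeps the
vertex degrees out of the calculation, which is why the regularity
and the tuning used in \cite{D14} are not needed. For any fixed set
of allowed rational values, with the number of scenarios part of the
input, DSHP is solvable in polynomial time if the set has at most
two elements and is NP-hard otherwise.

\end{document}
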